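# Active Labeling with Nonnegative Baskets: How Many Questions per Label?

Claude

*Autonomous unpublished manuscript*

## Abstract

Median regression can be learned at the rate $T^{-1/2}$ by asking one half-space question about each of $T$ labels. In pricing, the normal vector of the half-space is a basket of goods, which usually has no negative entry. We show that under this restriction, the number $q$ of questions allowed per label governs the rate. For bounded labels in any fixed dimension $m\ge2$ and a total of $T$ questions, the minimax excess risk is of order $1/\log T$ for $q=1$, of order $\log T/\sqrt T$ for $q=2$, and of order $\sqrt{(2^{-q}\log T+\log\log T)/T}$ for $q\ge3$. With unlimited resampling, it is $\sqrt{(m+\log\log T)/T}$ up to universal constants, so the rate $T^{-1/2}$ is never recovered. All upper bounds are attained by stochastic gradient descent.

## 1 Introduction

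A seller rarely sees what customers are willing to pay, but does see whether they accept an offer. Cabannes, Bach, Perchet and Rudi (2022) formalized learning from such binary information as *active labeling*. For median regression with labels in $\mathbb R^m$, they showed that one question $\mathbf 1_{\langle u,Y\rangle>c}$ per label gives an unbiased stochastic gradient, and hence the optimal rate $T^{-1/2}$. In their analysis, nothing is gained by questioning a label twice.

Their algorithm draws $u$ uniformly on the sphere. In their pricing illustration, $u$ is a basket offered at price $c$, so almost every offer contains negative quantities of some goods. This paper determines how much of their result survives when baskets must be nonnegative. For labels of norm at most one, the minimax rates are as follows.

| Questions per label | Signed baskets | Nonnegative baskets |
|---|---|---|
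| $q=1$, fixed $m$ | $T^{-1/2}$ | $1/\log T$ |
| $q=2$, fixed $m$ | $T^{-1/2}$ | $\log T/\sqrt T$ |
| $q\ge3$, fixed $m$ | $T^{-1/2}$ | $\sqrt{(2^{-q}\log T+\log\log T)/T}$ |
| unlimited, any $m\le T$ | $\sqrt{m/T}$ | $\sqrt{(m+\log\log T)/T}$ |

We make three contributions.

1. We build stochastic gradients from nonnegative baskets (Sections 3 and 4). The main tool is an integration by parts that turns two comparisons with a random price into the sign of a difference.
2. We prove matching lower bounds for all adaptive learners (Section 5). They separate one question from two, and two from three, and they show that a factor $\sqrt{\log\log T}$ cannot be removed.
3. We study the dimension at both ends of the hierarchy. For a small fixed accuracy $\eta$ and large $m$, streaming takes $m^{\Theta(1/\eta)}$ questions, whereas resampling takes $\Theta(m/\eta^2)$.

**Related work.** The closest result is the resampling baseline of Cabannes et al. (2022, Section 7.2), which bisects every coordinate and so uses only nonnegative baskets. It spends about $m\log T$ questions per label. We replace this product by the sum $m+\log\log T$ and prove the resulting rate optimal. Hutton, Melrod and Shao (2026) study restricted query families for realizable classification, with finitely many labels and one question per example.

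Recovering a distribution from projections in a cone of directions is limited-angle tomography, which is severely ill-posed (Davison, 1983; Natterer, 1986). Related statistical problems are studied by Gaillac and Gautier (2022), by Lim and Zhang (2026), and in arXiv:2612.32456. Our logarithmic rate for $q=1$ and fixed $m$ is what this literature suggests, and its proof uses the usual devices of extrapolation and invisible frequencies. What needs proof there is that the median itself is this hard. To our knowledge, the rates for $q\ge2$ and the dependence on $m$ have no counterpart in that work.

Lau and Scarlett (2026) use a geometric grid of thresholds for one-bit mean estimation, and prove a logarithmic penalty under finite variance. Factors $2^{-q}$ appear in distribution estimation from $q$ bits per sample (Han, Özgür and Weissman, 2018). Joseph, Mao and Roth (2020) show that revisiting users can help exponentially under local privacy. Our proofs borrow randomized debiasing (McLeish, 2011; Rhee and Glynn, 2015), gradient coding with $O(m)$ bits (Alistarh et al., 2017), moment matching (Lepski, Nemirovski and Spokoiny, 1999), and the dual polynomial of Špalek (2008).

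## 2 The problem of nonnegative baskets

Let $\mathcal Y=\mathbb R^m$ with $m\ge2$, and let $\mathcal H$ be a separable infinite-dimensional Hilbert space. The risk of median regression is
$$\mathcal R(f)=\mathbb E\|f(X)-Y\|.$$

**Assumption 1.** Almost surely, $X\in\mathcal H$, $\|X\|\le1$ and $\|Y\|\le B$, for a known $B\ge1$. The risk is minimized over all measurable functions by $f^*(x)=\theta^*x$, where $\theta^*\in\mathcal Y\otimes\mathcal H$ has Hilbert–Schmidt norm at most one.

This is the linear model of Cabannes et al. (2022), with inputs identified with their features and with a bound on the labels. If instead $\|X\|\le\kappa$ and $\|\theta^*\|\le M$, replace $B$ by $B/(\kappa M)$ and multiply all rates by $\kappa M$.

The learner sees the inputs of an unlimited i.i.d. sample $(X_i,Y_i)$. It adaptively asks at most $T$ *basket questions*
$$\mathbf 1_{\langle u,Y_i\rangle>c},\qquad u\in\mathbb R_+^m,\quad c\in\mathbb R,$$
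with at most $q$ questions for each index $i$. It may randomize, select inputs, return to earlier labels, and output any function $\hat f$. We study
$$\mathcal E_q=\inf_{\text{learners}}\ \sup_{\text{Assumption 1}}\ \mathbb E[\mathcal R(\hat f)]-\mathcal R(f^*).$$
The case $q=1$ is streaming, and $q=\infty$ is unlimited resampling. The zero predictor shows that $\mathcal E_q\le1$.

**Example 1 (Selling bundles).** A customer with features $X$ has valuations $Y$ for $m$ goods. A question offers quantities $u$ at price $c$, and $q$ is the number of offers the customer is willing to consider.

**Notation.** Throughout, $T\ge16$ and
$$L=\log(BT).$$
We write $\log_+t=\log\max(t,1)$, and $u^+,u^-$ for the positive and negative parts of a vector. Constants $c,C$ in bounds are positive and universal, while $C_m$ depends only on $m$. Their values may change between occurrences.

## 3 Basket questions as stochastic gradients

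In this section, we reduce learning to estimating the direction of a residual $w_0=Y-\theta X$. Since $\theta X$ is known, a basket question about $w_0$ is a basket question about $Y$.

**Definition 1 (Gradient oracle).** Let $\beta\ge0$ and $V,\bar N\ge1$. A $(\beta,V,\bar N)$-oracle is a randomized procedure that, for every $w_0$ with $\|w_0\|\le2B$, asks $N$ basket questions about $w_0$ and returns $G\in\mathbb R^m$ such that
$$\|w_0+d\|\ge\|w_0\|+\langle\mathbb EG,d\rangle-\beta\quad\text{for all }\|d\|\le2,\tag{1}$$
and $\mathbb E\|G\|^2\le V$, $\mathbb EN\le\bar N$, $\mathbb EN^2\le V\bar N^2$.

> **Algorithm 1: Median regression with a gradient oracle.**
> Set $n=\lfloor T/(2\bar N)\rfloor$, $\gamma=(Vn)^{-1/2}$ and $\theta_1=0$.
> For $t=1,\dots,n$, run the oracle on $Y_t-\theta_tX_t$ to get $G_t$, and let $\theta_{t+1}$ be the projection of $\theta_t+\gamma\,G_t\otimes X_t$ on the unit ball.
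> Output $n^{-1}\sum_{t\le n}\theta_t$. If the budget runs out first, output zero.

**Proposition 2.** If a $(\beta,V,\bar N)$-oracle never asks more than $q$ questions, then $\mathcal E_q\le\beta+4\sqrt{V\bar N/T}$.

The proof is standard and is given in Appendix A.1. For $q\ge2$, our oracles work with a perturbed residual
$$w=w_0+\xi e_1/T,\qquad \xi\text{ uniform on }[-1,1].$$
Then $0<\|w\|\le3B$ almost surely. By convexity of the norm, (1) holds as soon as
$$\beta\ge T^{-1}+2\big\|\mathbb EG-\mathbb E[w/\|w\|]\big\|.\tag{2}$$

## 4 Median regression with two or three questions

In this section, we explain how several questions about one label replace a signed basket.

Let $\psi(u)=p(\|u\|)u$ be smooth and compactly supported in the open unit ball $\mathbb B$, with $p\ge0$ not identically zero. By rotation invariance, we can normalize it so that
$$\int\mathbf 1_{\langle u,w\rangle>0}\,\psi(u)\,du=\frac w{\|w\|}\qquad\text{for all }w\ne0.\tag{3}$$
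This is a smooth form of the identity used by Cabannes et al. (2022).

Draw $v$ uniformly in $(3,\dots,3)+\mathbb B$, then $u$ uniformly in $v+\mathbb B$. All coordinates of both baskets are at least one. Put
$$a=\langle u,w\rangle,\qquad b=\langle v,w\rangle,\qquad \Psi=-\operatorname{vol}(\mathbb B)\sum_{j=1}^m\partial_{u_j}\big(u_j\,\psi(u-v)\big).$$
Then $\|\Psi\|\le C_m$. Formula (3) calls for the sign of $a-b$, but we can only compare $a$ and $b$ with prices. The link is integration by parts: for every Lipschitz function $F$,
$$\mathbb E_u[F(a)\Psi]=\int aF'(a)\,\psi(u-v)\,du.\tag{4}$$
For $b>0$, the function $F(a)=\log_+(a/b)$ satisfies $aF'(a)=\mathbf 1_{a>b}$. It is also proportional to the probability that a log-uniform price falls between $b$ and $a$.

To use this, note that $|a|,|b|\le5\sqrt m\,\|w\|\le15\sqrt mB$. Let $\ell=\lceil\log(15\sqrt mBT^2)\rceil\le C_mL$, and draw $s$ uniformly on $[-2\log T,\ \ell-2\log T]$.

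**Two questions.** Draw a uniform sign $\varepsilon$, compare $a$ and $b$ with $\varepsilon e^s$, and return
$$G=2\ell\,\varepsilon\,\mathbf 1\{b\le\varepsilon e^s<a\}\,\Psi.\tag{5}$$

**Three questions.** First ask for $\varepsilon=\operatorname{sign}(b)$, then compare $a$ and $b$ with $\varepsilon e^s$, and return
$$G=\ell\,\varepsilon\,\mathbf 1\{|b|\le e^s<\varepsilon a\}\,\Psi.\tag{6}$$

Both estimates are nearly unbiased. The event in (6) has probability $O(1/\ell)$, so its second moment is $O(\ell)$. The event in (5) can have constant probability, because $a$ and $b$ may have opposite signs, and its second moment is then of order $\ell^2$. The next section shows that no two-question strategy avoids this loss.

## 5 Statistical analysis

In this section, we state the rates and their optimality. The upper bounds are proved in Appendix A. They process the labels in order and never return to an earlier one.

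**Theorem 1 (Convergence rates).** For all $m\ge2$, $B\ge1$ and $T\ge16$,
$$\mathcal E_1\le\frac{CB\log(2+m/\log T)}{\log T},\qquad \mathcal E_2\le\frac{C_mL}{\sqrt T},$$
$$\mathcal E_q\le C_m\sqrt{\frac{2^{-q}L+\log L}T}\quad(q\ge3),\qquad \mathcal E_\infty\le C\sqrt{\frac{m+\log L}T}.$$

The lower bounds, proved in Appendix B, hold for every learner of Section 2.

**Theorem 2 (Minimax optimality).** For all $m\ge2$, $B\ge1$ and $T\ge16$,
$$\mathcal E_1\ge c\min\Big\{1,\frac B{\log T}\Big\},\qquad \mathcal E_2\ge c\min\Big\{1,\frac L{\sqrt T}\Big\},$$
$$\mathcal E_q\ge c\min\Big\{1,\sqrt{\frac{2^{-q}L+\log L}T}\Big\}\quad(q\ge3),\qquad \mathcal E_\infty\ge c\min\Big\{1,\sqrt{\frac{m+\log L}T}\Big\}.$$
If moreover $m\ge(\log T)^5$, then $\mathcal E_1\ge c\min\{1,B\log m/\log T\}$.

For fixed $m$, these theorems determine $\mathcal E_q$ up to constants, uniformly in $q$, $B$ and $T$. The constants are universal for $q=\infty$. They are also universal for $q=1$ when $m\le\log T$ or $m\ge(\log T)^5$.

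With signed baskets, the rate is $\min\{1,\sqrt{m/T}\}$ for every $q$ and $B$. The algorithm of Cabannes et al. (2022) achieves $O(1/(\mathbb E|U_1|\sqrt T))$ for $U$ uniform on the sphere. They display a factor $m^{3/2}$, but $\mathbb E|U_1|$ is of order $m^{-1/2}$. The standard counting bound of Appendix B.3 matches this.

For $q\ge2$, the hard instance hides a sign in labels whose magnitude is spread over about $L$ scales. A question detects the sign only if its price has the right scale, and finding that scale takes about $\log L$ questions. Adding distant uninformative labels makes two questions weaker still.

## 6 Discussion

### 6.1 Unbounded labels

The guarantee for signed baskets does not depend on the size of the labels, which is a main attraction of the median. With nonnegative baskets this robustness is lost. Letting $B\to\infty$ in Theorem 2 shows that, without a known bound, the minimax excess risk exceeds a universal constant for every budget, even with unlimited resampling.

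### 6.2 Nonnegative valuations

The separations in fixed dimension do not rely on negative valuations. Their hard instances involve only two goods. For $B=1$, translating the labels by $e_1+e_2$ makes them nonnegative. A constant feature absorbs this translation and changes $\kappa$, $M$ and $B$ by constant factors.

### 6.3 Remaining gaps

We have not determined the dependence on $m$ for $2\le q<\infty$. For $q=1$ and $\log T<m<(\log T)^5$, our bounds differ by a factor $O(\log\log T)$.

## 7 Conclusion

We have determined the minimax rates of median regression from nonnegative baskets for every number of questions per label. Streaming, which is optimal with signed baskets, needs exponentially many questions in the inverse accuracy. A second question restores a polynomial rate, and a third removes a factor $\sqrt{\log T}$. Further questions help until a factor $\sqrt{\log\log T}$ remains.

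## References

- D. Alistarh, D. Grubic, J. Li, R. Tomioka and M. Vojnovic. QSGD: Communication-efficient SGD via gradient quantization and encoding. *NeurIPS*, 2017.
- V. Cabannes, F. Bach, V. Perchet and A. Rudi. Active labeling: Streaming stochastic gradients. *NeurIPS*, 2022. arXiv:2205.13255.
- M. Davison. The ill-conditioned nature of the limited angle tomography problem. *SIAM J. Appl. Math.*, 1983.
- C. Gaillac and E. Gautier. Adaptive estimation in the linear random coefficients model when regressors have limited variation. *Bernoulli*, 2022.
- Y. Han, A. Özgür and T. Weissman. Geometric lower bounds for distributed parameter estimation under communication constraints. *COLT*, 2018.
- C. Hutton, A. Melrod and H. Shao. PAC learning with query feedback. arXiv:2610.24332, 2026.
- M. Joseph, J. Mao and A. Roth. Exponential separations in local differential privacy. *SODA*, 2020.
- I. Lau and J. Scarlett. Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796, 2026.
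- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- T. Lim and Y. Zhang. Random basket quotes: Minimax distributional recovery and price estimation. arXiv:2611.41688, 2026.
- D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.*, 2011.
- F. Natterer. *The Mathematics of Computerized Tomography*. Wiley, 1986.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- *Sharp stability for restricted Cramér–Wold projections*. arXiv:2612.32456, 2026.
- R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.
- A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## Appendix A. Proofs of the upper bounds

### A.1 Stochastic gradient descent

We prove Proposition 2. Since $\mathcal E_q\le1$, we may assume $4V\bar N\le T$. Then $n\ge T/(4\bar N)\ge V$.

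First ignore the budget. Apply (1) with $d=(\theta_t-\theta^*)X_t$. Since projection is a contraction,
$$\mathbb E\|\theta_{t+1}-\theta^*\|^2\le\mathbb E\|\theta_t-\theta^*\|^2-2\gamma\big(\mathbb E\mathcal R(\theta_t)-\mathcal R(\theta^*)-\beta\big)+\gamma^2V.$$
Summing over $t$ and using convexity, the average iterate has expected excess risk at most $\beta+\sqrt{V/n}$.

The conditional means of the $n$ question counts sum to at most $T/2$. Chebyshev's inequality for the associated martingale bounds the probability of exceeding the budget by $nV\bar N^2/(T/2)^2\le V/n$. On that event the output has excess risk at most one. The total is at most $\beta+2\sqrt{V/n}\le\beta+4\sqrt{V\bar N/T}$. ∎

### A.2 One question

**A polynomial gradient.** For $n\ge1$, define the odd polynomial $S$ of degree at most $n$ by letting $S(\cos\vartheta)$ be the $n$-th Fejér mean of $\operatorname{sign}(\cos\vartheta)$. The Fejér kernel is a probability density with mass at most $C/(nr)$ outside $[-r,r]$. Hence, for $r\in[0,1]$,
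$$|S(r)|\le1,\qquad r(1-S(r))\le C/n.$$
Write $S(r)=\sum_{k\text{ odd}}s_kr^k$. The Chebyshev coefficients of $S$ are bounded by two, and the monomial coefficients of the $k$-th Chebyshev polynomial have absolute sum at most $3^k$. So $\sum_k|s_k|\le C^n$.

Put $x=w_0/(2B)$ and $g=\sum_ks_k\|x\|^{k-1}x$. Then $\|g\|\le1$ and $\langle g,w_0\rangle\ge\|w_0\|-CB/n$. Any $G$ with mean $g$ therefore satisfies (1) with $\beta=CB/n$.

**An unbiased estimate.** Fix an odd $k\le n$ and let $U$ be uniform on the sphere. We combine three identities. First, rotation invariance gives
$$\|x\|^{k-1}x=\mu_k^{-1}\,\mathbb E[\langle U,x\rangle^kU],\qquad \mu_k^{-1}=\frac1{\mathbb EU_1^{k+1}}=\prod_{i=0}^{(k-1)/2}\frac{m+2i}{1+2i}\le\binom{m+n}n.$$
Second, interpolate $t\mapsto\langle U^++tU^-,x\rangle^k$ at the nodes $0,1/k,\dots,1$ and evaluate at $t=-1$:
$$\langle U,x\rangle^k=\sum_{l=0}^k\omega_{kl}\big\langle U^++\tfrac lkU^-,x\big\rangle^k,\qquad \sum_l|\omega_{kl}|\le\sum_l\frac{(2k)^k}{l!\,(k-l)!}\le(4e)^k.$$
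The vectors $U^++\frac lkU^-$ are nonnegative and have norm at most one. Third, if $Z$ has density $\frac k2z^{k-1}$ on $[-1,1]$, then $a^k=\mathbb E\operatorname{sign}(a-Z)$ for $|a|\le1$.

Let $\Sigma=\sum_{k,l}|s_k\omega_{kl}|/\mu_k\le(C(1+m/n))^n$. Draw $(k,l)$ with probability $|s_k\omega_{kl}|/(\mu_k\Sigma)$, draw $U$ and $Z$, and return
$$G=\Sigma\,\operatorname{sign}(s_k\omega_{kl})\,\operatorname{sign}\big(\langle U^++\tfrac lkU^-,x\rangle-Z\big)\,U.$$
This takes one basket question and has mean $g$. By Proposition 2,
$$\mathcal E_1\le CB/n+4(C(1+m/n))^n\,T^{-1/2}.$$

**Choice of the degree.** Put $D=\log(2+m/\log T)$ and $n_*=c_1\log T/D$, where $c_1\le1$. Then $1+m/n_*\le e^{2D}/c_1$. For a small universal $c_1$, this gives $(C(1+m/n_*))^{n_*}\le T^{1/4}$. The left side is increasing in $n_*$, so $n=\lfloor n_*\rfloor$ yields $\mathcal E_1\le CBD/\log T$ when $n_*\ge1$. When $n_*<1$, the same bound follows from $\mathcal E_1\le1$. ∎

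### A.3 Two and three questions

We use the notation of Section 4. Ties have probability zero. Since $u_1,v_1\ge1$, the perturbation $\xi$ ensures
$$\mathbb P(|a|\le T^{-2})\le1/T,\qquad \mathbb P(|b|\le T^{-2})\le1/T.\tag{7}$$
Let $\Lambda=\log_+(|a|/|b|)$. Given $w$, the variable $b/\|w\|$ has density at most $C_m$, while $|a|\le5\sqrt m\|w\|$. Hence
$$\mathbb P(\Lambda>t)\le C_me^{-t}.\tag{8}$$

**Two questions.** Averaging (5) over $(\varepsilon,s)$ gives $F(a)\Psi$, where
$$F(a)=\int_{T^{-2}\le|t|\le e^\ell T^{-2}}\mathbf 1\{b\le t<a\}\,\frac{dt}t.$$
Almost everywhere on the range of $a$, we have $aF'(a)=\mathbf 1\{a>b,\ |a|>T^{-2}\}$. By (3), (4) and (7), $\|\mathbb EG-\mathbb E[w/\|w\|]\|\le C_m/T$. By (2), this is an oracle with $\beta=C_m/T$, $V=C_mL^2$ and $\bar N=2$.

**Three questions.** Averaging (6) over $s$ gives $F(a)\Psi$, where
$$F(a)=\varepsilon\log_+\frac{\varepsilon a}{\max(|b|,T^{-2})},\qquad aF'(a)=\varepsilon\,\mathbf 1\{\varepsilon a>\max(|b|,T^{-2})\}.$$
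If $|b|>T^{-2}$, then (4) and (3), the latter applied to $\varepsilon w$, give $\mathbb E[G\mid v,w]=w/\|w\|$. Otherwise, (4) bounds this conditional mean by $C_m$. By (7), we may take $\beta=C_m/T$. By (8),
$$\mathbb E\|G\|^2\le C_m\ell^2\,\mathbb E[\Lambda/\ell]\le C_mL.$$
Proposition 2 gives the bounds on $\mathcal E_2$ and $\mathcal E_3$. ∎

### A.4 Four or more questions

Let $p=\min\{q-4,\lceil\log_2\ell\rceil\}$. Call the intervals $\pm T^{-2}(e^j,e^{j+1}]$, $j\ge0$, *shells*. Cover $\{T^{-2}<|t|\le e^\ell T^{-2}\}$ by $J=2\lceil2^{-p}\ell\rceil$ disjoint intervals, each made of $2^p$ consecutive shells.

Choose one of these intervals uniformly, and test with two questions whether it contains $b$. If it does not, return zero. If it does, find the shell of $b$ with $p$ questions. This reveals $\varepsilon=\operatorname{sign}(b)$ and a number $s_0$ with $s_0<\log|b|\le s_0+1$. Draw $s$ with density $(1+s-s_0)^{-2}$ on $[s_0,\infty)$, and use two more questions to return
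$$G=J(1+s-s_0)^2\,\varepsilon\,\mathbf 1\{|b|\le e^s<\varepsilon a\}\,\Psi.$$
At most $p+4\le q$ questions are asked.

The weights cancel the sampling probabilities. As in Appendix A.3, we get $\mathbb E[G\mid v,w]=\mathbf 1_{|b|>T^{-2}}\,w/\|w\|$, so we may take $\beta=3/T$. By (8),
$$\mathbb E\|G\|^2\le C_mJ\,\mathbb E(2+\Lambda)^3\le C_mJ.$$
The first test succeeds with probability at most $1/J$, so $\mathbb EN\le\bar N:=2+(p+2)/J$. Also $N\le p+4\le J\bar N$, so $\mathbb EN^2\le J\bar N^2$. We obtain an oracle with
$$V\bar N\le C_m(2J+p+2)\le C_m(2^{-q}L+\log L),$$
and Proposition 2 concludes. ∎

### A.5 Unlimited resampling

Draw $U$ uniformly on the sphere, and set
$$Z=\Big|\log\frac{\sqrt m\,|\langle U,w\rangle|}{\|w\|}\Big|,\qquad Z'=\log_+\frac1{T\|w\|}.$$
We have $\mathbb E[mU_1^2]=1$, $\mathbb P(\sqrt m|U_1|\le t)\le t$ and $\mathbb P(T\|w\|\le t)\le t$. Hence $\mathbb EZ^2+\mathbb EZ'^2\le C$.

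**Step 1: find the scale.** Here let $a=\langle U^+,w\rangle$ and $b=\langle U^-,w\rangle$. By binary search over $j\ge0$, find the least $R=2^j/T$ such that $a,b\in(-R,R]$. This takes $O(\log L)$ questions, and $R\le2\|w\|+1/T$.

Bisect the intervals containing $a$ and $b$ until the resulting interval for $a-b=\langle U,w\rangle$ has length at most its distance to zero. This holds once the length is at most $|a-b|/2$, so it takes $O(\log m+Z+Z')$ questions. Write that distance as $r/\sqrt m$. Then $r\le\sqrt m|a-b|\le2r$, so $|\log(r/\|w\|)|\le Z+1$.

**Step 2: enclose the residual.** For each $i$, use a doubling search to find the cell of the grid $(r/\sqrt m)\mathbb Z$ that contains the coordinate $w_i$. By concavity, the number of questions is at most
$$C\sum_{i=1}^m\log\big(2+\sqrt m|w_i|/r\big)\le Cm\log(2+\|w\|/r).$$
We now know a cube of diameter $r$ containing $w$. Halve all its sides, at $m$ questions per halving, until its diameter is at most its distance to the origin. This holds once the diameter is at most $\|w\|/2$. In total, this step takes $O(m(1+Z))$ questions.

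**Step 3: remove the bias.** Let $w^{(l)}$ be the center of the cube after $l$ further halvings, and let $g_l=w^{(l)}/\|w^{(l)}\|$. Then $\|w^{(l)}-w\|\le2^{-l-1}\|w\|$. The elementary inequality
$$\Big\|\frac{y'}{\|y'\|}-\frac y{\|y\|}\Big\|\le\frac{2\|y'-y\|}{\|y\|}\tag{9}$$
gives $\|g_l-w/\|w\|\|\le2^{-l}$. Draw an independent integer $K$ with $\mathbb P(K\ge l)=2^{-l}$, perform $K$ halvings, and return
$$G=g_0+\sum_{l=1}^K2^l(g_l-g_{l-1}).$$
Averaging over $K$ gives a telescoping series with sum $w/\|w\|$. Moreover $\|G\|\le1+3K$.

The total number of questions is at most $C(\log L+Z'+m(1+Z+K))$. This is an oracle with $\beta=1/T$, $V=C$ and $\bar N=C(m+\log L)$, which completes the proof of Theorem 1. ∎

## Appendix B. Proofs of the lower bounds

### B.1 Placing the median

Let $e_\star=(e_1-e_2)/\sqrt2$. For a distribution $Q_+$ on $\mathbb R^m$, let $Q_-$ be its *mirror image*, obtained by swapping the first two coordinates.

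**Lemma 3 (Anchors).** Suppose that $Q_+$ is invariant under $y\mapsto2\langle y,e_\star\rangle e_\star-y$, and that for some $\gamma,h>0$,
$$\mathbb E_{Q_+}\frac{\langle Y,e_\star\rangle}{\|Y\|}\ge2\gamma,\qquad \mathbb E_{Q_+}\frac{2h}{\|Y\|}\le\gamma.$$
For $\sigma=\pm1$, let $P_\sigma=\frac12Q_\sigma+\frac14\delta_{he_\star}+\frac14\delta_{-he_\star}$. Then $\sigma he_\star$ is a median of $P_\sigma$, and every $z$ with $\sigma\langle z,e_\star\rangle\le0$ has excess risk at least $\gamma h/2$.

*Proof.* By symmetry, take $\sigma=1$. By invariance and convexity, projecting $z$ on $\mathbb Re_\star$ does not increase its risk. By (9), the function $t\mapsto\mathbb E_{Q_+}\|te_\star-Y\|$ has slope at most $-\gamma$ on $[-h,h]$, and the contribution of the two atoms is constant there. Outside this interval, the atoms contribute slope $\operatorname{sign}(t)/2$, while $Q_+/2$ contributes a slope of magnitude at most $1/2$. Both claims follow. ∎

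Two of our constructions lie in the plane with orthonormal basis $((e_1+e_2)/\sqrt2,\ e_\star)$. In the corresponding coordinates $(y_1,y_2)$, a basket question is either constant or of the form
$$\mathbf 1\{y_1+\lambda y_2>c\},\qquad|\lambda|\le1.\tag{10}$$

### B.2 Two or more questions

**The distributions.** Let $k$ be an integer, $h=k^{-1/2}$ and $\ell=\log(B/(1000h))$. Assume $\ell\ge18$. Define
$$\chi(s)=\ell^{-1}\max\{0,\ \ell/4-|s-\ell/2|\}.$$
This function is $\ell^{-1}$-Lipschitz, is bounded by $1/4$, is supported in $[\ell/4,3\ell/4]$, and has integral $\ell/16$. Consider the four rays
$$y_{\varepsilon,\tau}(s)=400he^s\,(\varepsilon,\tau/2),\qquad\varepsilon,\tau\in\{\pm1\},\quad s\in\mathbb R.$$
The distribution $Q_\sigma$ has two parts, each of mass $1/2$:

- the *signal* puts mass $\dfrac{1+\sigma\tau\chi(s)}{8\ell}\,ds$ on $y_{\varepsilon,\tau}(s)$, for $s\in[0,\ell]$;
- the *decoy* is uniform on the circle of radius $B$.

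The signal lies in the disc of radius $B/2$. Under $Q_+$, we have $\|Y\|\ge400h$ and $\mathbb E[Y_2/\|Y\|]=1/(32\sqrt5)\ge1/100$. So Lemma 3 applies with $\gamma=1/200$ and defines $P_\pm$.

Consider a question (10) on the two rays with a given $\varepsilon$. If $\varepsilon c\le0$, the answer is the same constant on both. Otherwise, the answer switches at
$$s=\log\frac{|c|}{400h}-\log(1+\varepsilon\tau\lambda/2).$$
In both cases, the set of $s$ producing a given answer for $\tau=-1$ is the translate by $\varepsilon\delta(\lambda)$ of the set for $\tau=1$, where
$$\delta(\lambda)=\log\frac{2+\lambda}{2-\lambda},\qquad|\delta|\le\log3,\qquad|\delta'|\le4/3.\tag{11}$$

Say that a question *hits* a label if the label belongs to the signal and its mirror image gives a different answer. By (11), a fixed question hits with probability at most $1/\ell$ under either $P_\sigma$.

**Lemma 4 (Two answers reveal little).** Let $A$ be the set of labels consistent with given answers to at most two basket questions. Then
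$$|P_+(A)-P_-(A)|\le\frac9\ell\,\min\{P_+(A),P_-(A)\}.$$

*Proof.* It suffices to prove this for $Q_\pm$. Discarding constant questions and repeating a question if needed, we may assume that there are two questions of the form (10), with slopes $\lambda,\lambda'$. If $A$ misses the disc of radius $B/2$, the difference is zero.

Otherwise, $A$ contains a cone with apex in that disc and sides parallel to the two boundary lines. Its angle is $\alpha$ or $\pi-\alpha$, where
$$\alpha=|\arctan\lambda-\arctan\lambda'|\in\big[\,|\lambda-\lambda'|/2,\ \pi/2\,\big].$$
The apex is at distance at least $B/2$ from the decoy circle, so the cone cuts an arc of length at least $\alpha B/2$. Put
$$I_{\varepsilon,\tau}=\{s\in\mathbb R:y_{\varepsilon,\tau}(s)\in A\},\qquad W=\sum_\varepsilon\big|I_{\varepsilon,+}\cap[0,\ell]\big|.$$
Adding the contributions of the decoy and the signal gives
$$Q_\pm(A)\ge\frac{|\lambda-\lambda'|}{16\pi}+\frac{3W}{32\ell}.\tag{12}$$

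Each $I_{\varepsilon,\tau}$ is an intersection of two sets, each of which is a half-line, the whole line or empty. By (11), $I_{\varepsilon,-}$ differs from $I_{\varepsilon,+}+\varepsilon\delta(\lambda)$ by a set of measure at most $\frac43|\lambda-\lambda'|$. Also, $|\chi(s)-\chi(s+\varepsilon\delta(\lambda))|$ is at most $\log3/\ell$ and vanishes outside $[0,\ell]$. Therefore
$$|Q_+(A)-Q_-(A)|=\frac1{4\ell}\Big|\sum_\varepsilon\Big(\int_{I_{\varepsilon,+}}\chi-\int_{I_{\varepsilon,-}}\chi\Big)\Big|\le\frac1{4\ell}\Big(\frac23|\lambda-\lambda'|+\frac{W\log3}\ell\Big).$$
This is at most $9/\ell$ times the right side of (12). ∎

**Reduction to testing.** Let $X$ be uniform on $k$ orthonormal vectors $x_1,\dots,x_k$. For $\sigma\in\{\pm1\}^k$, let $Y$ have law $P_{\sigma_j}$ given $X=x_j$. Assumption 1 holds with $\theta^*x_j=\sigma_jhe_\star$, since $kh^2=1$.

Let $\mathbb P_\sigma$ be the law of everything the learner sees, including the inputs and its own randomness. Let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped, and set
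$$\Delta=\max_\sigma\frac1k\sum_{j=1}^k\operatorname{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j}).$$
Assouad's lemma (Tsybakov, 2009, Chapter 2) states that, for uniform $\sigma$, any estimate of $\sigma$ errs on an expected fraction at least $(1-\Delta)/2$ of the coordinates. Apply it to the signs of $\langle\hat f(x_j),e_\star\rangle$. By Lemma 3, a learner with $\Delta\le1/2$ has worst-case excess risk at least $k^{-1/2}/1600$.

**Bounding $\Delta$ for $q=2$.** Given the history, the labels are independent, and each is conditioned only on its own past answers. The conditional probability of the next answer is thus a ratio of two probabilities covered by Lemma 4.

For a question at input $x_j$, the log-likelihood ratio of either answer between $\sigma$ and $\sigma^j$ is at most $18/\ell$ in absolute value. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, this question contributes at most $(e^{18/\ell}-1)^2\le(36/\ell)^2$. Questions at other inputs contribute zero. The chain rule gives
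$$\sum_j\operatorname{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})\le T(36/\ell)^2.$$
By Pinsker's and Jensen's inequalities,
$$\Delta^2\le\frac{CT}{k\ell^2}.\tag{13}$$

**Bounding $\Delta$ for $3\le q\le\infty$.** Couple $\mathbb P_\sigma$ and $\mathbb P_{\sigma^j}$ by mirroring the signal labels at input $x_j$ and leaving all other labels unchanged. The two runs agree unless a label at $x_j$ is hit. Hence $\sum_j\operatorname{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j})$ is at most the expected number of labels hit under $\mathbb P_\sigma$.

Fix an index $i$, and condition on the inputs, the learner's randomness and all other labels. This determines whether $Y_i$ is ever questioned. The questions put to $Y_i$ then form a deterministic binary decision tree. Its first $d$ levels contain fewer than $2^d$ questions, each of which hits with probability at most $1/\ell$.

At most $T$ labels are questioned, and at most $T/(d+1)$ of them receive more than $d$ questions. So, for every integer $d\ge1$,
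$$k\Delta\le T\Big(\frac{2^d}\ell+\frac{\mathbf 1_{d<q}}{d+1}\Big).$$
Taking the better of $d=q$ (when finite) and $d=\lfloor\frac12\log_2\ell\rfloor$ gives
$$\Delta\le\frac{CT}{k\,(2^{-q}\ell+\log\ell)}.\tag{14}$$

**Choice of $k$.** Let $D(t)=t^2$ if $q=2$, and $D(t)=2^{-q}t+\log t$ if $q\ge3$. By (13) and (14), there is a universal $C_0$ such that $k\ge C_0T/D(\ell)$ implies $\Delta\le1/2$.

Take $k=\lceil C_1\max\{1,T/D(L)\}\rceil$. Since $D(L)\le L^2$, a large universal $C_1$ ensures
$$\ell\ge\frac L2-\log L+\frac12\log C_1-\log1000\ge\frac L4+18.$$
Thus $\ell\ge18$ and $D(\ell)\ge D(L)/16$. If also $C_1\ge16C_0$, then $\Delta\le1/2$, and
$$\mathcal E_q\ge c\min\big\{1,\sqrt{D(L)/T}\big\}\qquad(2\le q\le\infty).\qquad∎$$

### B.3 The dimension under resampling

This standard counting argument applies to arbitrary binary questions. Let $k=\lceil16T/m\rceil$, let $X$ be uniform on $k$ orthonormal vectors, and let $Y=\theta^*X$. Draw the $mk$ entries of $\theta^*$ independently and uniformly from $\{\pm(mk)^{-1/2}\}$.

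Since $\|z\|\ge\|z\|_1/\sqrt m$, the excess risk is at least $k^{-1/2}$ times the fraction of wrongly predicted signs. Given its inputs and randomness, the learner has at most $2^T$ possible outputs. By Hoeffding's inequality, the probability that one of them errs on at most a quarter of the signs is at most $2^Te^{-mk/8}\le1/2$. Hence
$$\mathcal E_\infty\ge k^{-1/2}/8\ge c\min\{1,\sqrt{m/T}\}.$$
Together with Appendix B.2, this proves the bound on $\mathcal E_\infty$. ∎

### B.4 One question in the plane

**Lemma 5 (Two-point bound).** Suppose that $Q_+$ satisfies Lemma 3 with universal constants $\gamma,h\le1$, and is supported in the ball of radius $R\ge1$. Suppose that $|Q_+(H)-Q_-(H)|\le1/T$ for every basket half-space $H$. Then $\mathcal E_1\ge c\min\{1,B/R\}$.

*Proof.* Take a constant unit input, and multiply labels drawn from $P_\pm$ by $\min\{1,B/R\}$. Assumption 1 holds. Each question concerns a fresh label, so the two runs can be coupled to agree with probability at least $1-T/(2T)=1/2$. Under one of the two laws, the learner gets the sign wrong with probability at least $1/4$. Lemma 3 concludes. ∎

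Let $\zeta$ be a planar random vector with a smooth density that is supported in $[-1,1]\times[2,4]$ and even in $\zeta_1$. Then
$$g(y)=\mathbb E\sin\langle\zeta,y\rangle$$
is a Schwartz function, even in $y_1$ and odd in $y_2$. The planar Fourier transform of $1/\|y\|$ is $2\pi/\|\zeta\|$. Differentiating this identity of tempered distributions in $\zeta_2$ gives
$$\int g(y)\frac{y_2}{\|y\|}\,dy=2\pi\,\mathbb E\frac{\zeta_2}{\|\zeta\|^3}>0.\tag{15}$$

Let $g_n(y)=g(y)\,e^{-\|y\|^2/(2n)}\,\mathbf 1_{\|y\|\le n}$. Let $Q_\pm$ have densities $2g_n^\pm/\|g_n\|_{L^1}$. They are mirror images of each other and are even in $y_1$. By dominated convergence and (15), the quantity
$$\mathbb E_{Q_+}\frac{Y_2}{\|Y\|}=\frac1{\|g_n\|_{L^1}}\int g_n(y)\frac{y_2}{\|y\|}\,dy$$
has a positive limit. Since $|g(y)|/\|y\|$ is integrable in the plane, $\mathbb E_{Q_+}\|Y\|^{-1}$ stays bounded. So Lemma 3 applies with universal $\gamma,h$ for all large $n$.

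Let $H$ be a half-plane (10). Its boundary has direction $v=(-\lambda,1)/\sqrt{1+\lambda^2}$, and $\langle\zeta,v\rangle\ge1/\sqrt2$. Integrating first along $v$,
$$\Big|\int_He^{i\langle\zeta,y\rangle-\|y\|^2/(2n)}\,dy\Big|\le2\pi n\,e^{-n\langle\zeta,v\rangle^2/2}\le2\pi n\,e^{-n/4}.$$
Truncation at radius $n$ changes the integral by at most $2\pi ne^{-n/2}$. Thus $|Q_+(H)-Q_-(H)|\le Cne^{-n/4}$. Lemma 5 with $R=n=\lceil C\log T\rceil$ gives $\mathcal E_1\ge c\min\{1,B/\log T\}$. ∎

### B.5 One question in high dimension

Let $n\ge2$ and $m\ge n^2+2$.

**Matching moments.** Following Špalek (2008), take the nodes $\mathcal K=\{j^2:0\le j\le n\}\cup\{2\}$ and the divided-difference weights
$$\nu(K)=\prod_{K'\in\mathcal K\setminus\{K\}}(K-K')^{-1}.$$
These weights annihilate all polynomials of degree at most $n$. Direct computation gives, for $1\le j\le n$,
$$|\nu(0)|=\frac1{2(n!)^2},\qquad|\nu(2)|=\frac{|\nu(0)|}{\prod_{i=2}^n(1-2/i^2)},\qquad|\nu(j^2)|=\frac2{(n+j)!\,(n-j)!\,|j^2-2|}\le\frac{4|\nu(0)|}{|j^2-2|}.$$
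Hence $\sum_K|\nu(K)|\le C|\nu(0)|$. Change the overall sign if needed so that $\nu(0)>0$, and normalize the positive and negative parts of $\nu$. We obtain distributions $\mu_\pm$ on $\{0,\dots,n^2\}$ with the same first $n$ moments, with $\mu_-(0)=0$ and $\mu_+(0)\ge c_0$ for a universal $c_0>0$.

**The distributions.** Draw a uniform sign $\tau$, then $K\sim\mu_\tau$. Independently, draw:

- distinct uniform indices $i_1,\dots,i_{n^2}$ in $\{3,\dots,m\}$;
- independent uniform signs $\varepsilon_1,\dots,\varepsilon_{n^2}$;
- a sum $S$ of $n$ independent variables, each uniform on $[-1/n,1/n]$.

For a constant $A>1$, let $Q_+$ be the law of
$$Y=\tau e_\star+\frac S{\sqrt m}(1,\dots,1)+A\sum_{j\le K}\varepsilon_je_{i_j}.$$
This law has the invariance required by Lemma 3. We have $\langle Y,e_\star\rangle=\tau$ and $1\le\|Y\|\le2+An$. Moreover, $\|Y\|\le\sqrt2$ if $K=0$, and $\|Y\|\ge A-1$ otherwise. For a large universal $A$,
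$$\mathbb E\frac{\langle Y,e_\star\rangle}{\|Y\|}\ge\frac12\Big(\frac{c_0}{\sqrt2}-\frac1{A-1}\Big)\ge\frac{c_0}4.$$
So Lemma 3 applies with $\gamma=c_0/8$ and $h=\gamma/2$. The mirror image $Q_-$ is obtained by exchanging $\mu_+$ and $\mu_-$.

**Indistinguishability.** Normalize a nonzero basket so that $\sum_iu_i=\sqrt m$. Put $Z_j=A\varepsilon_ju_{i_j}$, and let $F$ be the distribution function of $S$. Given $\tau$ and $K$, a negative answer has probability
$$\Phi(K)=\mathbb EF(c'-Z_1-\dots-Z_K),\qquad c'=c-\tau\langle u,e_\star\rangle.$$
The derivative of each uniform density has total mass $n$ in absolute value, so $\|F^{(n)}\|_\infty\le n^n$.

Write $D_zF(x)=F(x-z)-F(x)$, and let $\nabla$ be the forward difference in $K$. The $Z_j$ are exchangeable, so for $K+n\le n^2$,
$$\nabla^n\Phi(K)=\mathbb E\big[D_{Z_{K+1}}\cdots D_{Z_{K+n}}F(c'-Z_1-\dots-Z_K)\big].$$
The entries $u_3,\dots,u_m$ are nonnegative and have average at most $2/\sqrt m$. Maclaurin's inequality then gives
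$$|\nabla^n\Phi(K)|\le n^n\,\mathbb E|Z_1\cdots Z_n|\le(2An/\sqrt m)^n.$$
By Newton's formula with remainder, $\Phi$ differs on $\{0,\dots,n^2\}$ from a polynomial of degree less than $n$ by at most $\binom{n^2}n(2An/\sqrt m)^n$. That polynomial has the same mean under $\mu_+$ and $\mu_-$. Since $\binom{n^2}n\le(en)^n$, every basket half-space $H$ satisfies
$$|Q_+(H)-Q_-(H)|\le(Cn^2/\sqrt m)^n.\tag{16}$$

**Choice of $n$.** Suppose that $m\ge(\log T)^5$. If $m$ is below a universal constant, Appendix B.4 already gives the claim. Otherwise, take $n=2+\lfloor40\log T/\log m\rfloor$. Then $n\le2\log T\le2m^{1/5}$, so $m\ge n^2+2$ and $Cn^2/\sqrt m\le m^{-1/20}$. The right side of (16) is therefore at most $T^{-2}$. Lemma 5 with $R=2+An$ gives
$$\mathcal E_1\ge c\min\{1,B/n\}\ge c\min\{1,B\log m/\log T\}.$$
This completes the proof of Theorem 2. ∎
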